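# Geometric Convergence is Compatible with a Strongly Polynomial Number of Cancellations, but Nearly Minimum Ratio Canceling is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum ratio canceling closes at least a $1/m$ fraction of the optimality gap of a linear program with $m$ variables in every iteration, yet it need not terminate. This led McCormick and Shioura (2000) to suggest that no algorithm based on geometric decrease of the gap can be strongly polynomial. We show that geometric decrease is no obstacle. If a linear program has an optimal solution, then from any feasible solution some sequence of $O(m^3\log^2 m)$ cycle cancellations reaches optimality, with every cancellation closing at least a $1/(m+1)$ fraction of the gap. Given an optimal solution, the sequence can be built in strongly polynomial time. For totally unimodular matrices we give a rule that needs only a minimum ratio oracle, closes a $1/(4m)$ fraction of the gap in every iteration, and stops after $O(m^3\log m)$ iterations. It is a strongly polynomial algorithm for minimum cost flow and tension. Finally, for even $m\ge 6$ and $1\le\gamma<m/4$ we construct a generalized network on which no sequence of cancellations whose ratios are within a factor $\gamma$ of the minimum reaches the optimum. The factor $m+1$ always suffices.

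**Keywords:** cycle canceling, geometric convergence, minimum ratio cycle, circuit walk, strongly polynomial bound, minimum cost flow.

## 1 Introduction

A cycle canceling algorithm improves a feasible solution of a linear program by moving along a negative cycle (a support-minimal direction, also called a circuit) until some variable reaches a bound. There are two common ways to prove that such an algorithm is fast. One is to show that some combinatorial feature of the solution becomes permanent every so often. This gives strongly polynomial bounds, such as that of Goldberg and Tarjan [7] for minimum mean cycles. The other is to show that each cancellation closes a fixed fraction of the gap between the current and the optimal objective value. This works for the algorithm of Weintraub [18] and Barahona and Tardos [2], and for the minimum ratio algorithm of Wallacher [16], which Wayne [17] extended to generalized flows and McCormick and Shioura [9] to all linear programs.

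The second argument gives only weakly polynomial bounds, and for these algorithms no better analysis exists. Queyranne [12] showed that the greedy rule can run forever on a network with irrational capacities, and McCormick and Shioura showed the same for minimum ratio canceling. They raised the conjecture that any algorithm based on geometrically decreasing the gap fails to be strongly polynomial [9, Section 1]. The conjecture is informal. We read it as saying that a cycle canceling algorithm cannot both close a $1/\mathrm{poly}(m)$ fraction of the gap with every cancellation and reach an optimal solution in $\mathrm{poly}(m)$ cancellations, where $m$ is the number of variables.

Later work reached strongly polynomial bounds by adding cancellations that carry no such guarantee. Dadush, Koh, Natura and Végh [6] interleave minimum ratio cycles with cycles that only reduce the support. Their bound depends on the logarithm of the circuit imbalance of the matrix, so it is strongly polynomial for networks. Dadush, Kober and Koh [4] obtain a bound in terms of straight line complexity, which can be exponential. For general matrices it was long unknown whether any sequence of $\mathrm{poly}(m)$ cancellations reaches the optimum; this is the polynomial version of the circuit diameter problem of Borgwardt, Finhold and Hemmecke [3]. Natura [11] recently proved that $O(m^2\log m)$ cancellations suffice. His walk is monotone, but it must shrink every variable that vanishes at the target, however little that variable contributes to the gap. It therefore comes with no bound on the fraction of the gap closed by a step.

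Our main result, Theorem 2.6, is that the two properties can be had together on every linear program with an optimal solution. From any feasible solution there is a sequence of $O(m^3\log^2m)$ cancellations that ends at an optimal solution, each closing at least a $1/(m+1)$ fraction of the gap. No rule can guarantee more than $1/m$. For the fraction $1/(2m)$ the bound is $O(m^3\log m)$. Like Natura's, our construction takes an optimal solution as input, so it is a theorem about which sequences of cancellations exist and not a new way to solve general linear programs.

The proof borrows from [6] the idea of moving toward the target and counting "trapped" bounds, and from [11] the idea of a special step that is forced to trap a new bound. What is new is how that step is found. We look ahead along a trial sequence of cancellations and use a determinant argument to locate a stretch whose effect on the trapped bounds can be undone by a signed combination of later stretches. Because the gap falls geometrically, the later stretches hardly affect the objective value. Thus geometric convergence itself supplies the special step.

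Section 3 treats unimodular linear spaces, which include the network problems that prompted the conjecture. There a simple variant of minimum ratio canceling has both properties without being told an optimal solution.

Section 4 shows that a form of the conjecture is true. The cycles of Theorem 2.6 have ratios within a factor $m+1$ of the minimum ratio. For even $m\ge6$ and any factor below $m/4$, we give a generalized network with rational data on which every rule that cancels only cycles within that factor runs forever. Hence for general linear programs, the loss in ratio needed for a strongly polynomial number of cancellations is $\Theta(m)$.

## 2 A Geometric Cycle Canceling Algorithm

We use the model of [9]. Let $M$ be a real $n\times m$ matrix with $m\ge2$, let $J=\{1,\dots,m\}$, and let $c\in\mathbf R^J$, $l\in(\mathbf R\cup\{-\infty\})^J$ and $u\in(\mathbf R\cup\{+\infty\})^J$. The problem is

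$$\text{(LP)}\qquad\text{Minimize } c^Tx\quad\text{subject to}\quad x\in P=\{x\in\mathbf R^J\mid Mx=0,\ l\le x\le u\}.$$

We assume that (LP) has an optimal solution, and we fix one, $x^*$. The *gap* of $x\in P$ is $g(x)=c^T(x-x^*)$.

It is convenient to treat upper and lower bounds alike. Let $K$ index the finite bounds, so $|K|\le 2m$. For $x\in P$, $y\in\mathbf R^J$ and $k\in K$, define the *residual capacity* $r_x(k)$ and the *consumption* $y[k]$ by

$$\begin{array}{lll} r_x(k)=u(j)-x(j), & y[k]=y(j) & \text{if $k$ is the upper bound of $j$,}\\ r_x(k)=x(j)-l(j), & y[k]=-y(j) & \text{if $k$ is the lower bound of $j$.}\end{array}$$

Thus $r_{x+y}(k)=r_x(k)-y[k]$. We write $r^*$ for $r_{x^*}$. Wallacher's *weight* of $y$ at $x$ is

$$w_x(y)=\sum\{\,y[k]/r_x(k)\mid k\in K,\ y[k]>0\,\},$$

which is $+\infty$ if one of the denominators is zero. The sum has at most one term for each variable. So for $\beta\ge0$,

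$$y[k]\le\beta\,r_x(k)\ \text{ for all }k\in K\quad\Longrightarrow\quad w_x(y)\le\beta m.\tag{1}$$

In particular $w_x(x'-x)\le m$ for all $x'\in P$. If $My=0$ and $c^Ty<0$, then $w_x(y)>0$, because (LP) is bounded.

A *cycle* is a nonzero solution $d$ of $Md=0$ with minimal support. It is *negative* if $c^Td<0$, and *augmenting* at $x$ if $w_x(d)$ is finite. To *cancel* a negative augmenting cycle is to replace $x$ by $x+\alpha d$, with $\alpha$ as large as feasibility allows. Then $0<\alpha<\infty$, and some bound $k$ *blocks* the step, meaning that $d[k]>0$ and $\alpha\,d[k]=r_x(k)$.

Every nonzero $y$ with $My=0$ has a *conformal realization* $y=d_1+\dots+d_h$, where $h\le m$ and each $d_i$ is a cycle whose nonzero entries agree in sign with those of $y$ [14]. One can be computed in strongly polynomial time (see [11, Lemmas 2.2 and 2.3]). In a conformal realization each $d_i[k]$ lies between $0$ and $y[k]$, and $w_x(y)=\sum_i w_x(d_i)$.

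To keep quantities positive, we call $\rho_x(d)=-c^Td/w_x(d)$ the *rate* of a negative augmenting cycle $d$. For non-optimal $x$, let $\lambda(x)$ be the largest rate. A cycle attaining it is a *minimum ratio cycle*, and Algorithm MinRat of [9] cancels such cycles repeatedly. The next lemma is essentially [9, Lemma 2.2].

**Lemma 2.1** *Let $x\in P$ be non-optimal.*

(i) *Canceling a negative augmenting cycle $d$ decreases the gap by at least $\rho_x(d)$.*

(ii) *If $My=0$, $c^Ty<0$ and $w_x(y)<\infty$, then every conformal realization of $y$ contains a negative augmenting cycle of rate at least $-c^Ty/w_x(y)$.*

(iii) $g(x)/m\le\lambda(x)\le g(x)$.

**Proof.** A blocking bound contributes $1$ to $w_x(\alpha d)$, so $-c^T(\alpha d)=\rho_x(d)\,w_x(\alpha d)\ge\rho_x(d)$. This is (i). The negative cycles in a conformal realization of $y$ have total cost at most $c^Ty$ and total weight at most $w_x(y)$, which gives (ii). The lower bound in (iii) follows from (ii) with $y=x^*-x$, and the upper bound follows from (i). ∎

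Call the cancellation of $d$ at $x$ *$q$-good* if $\rho_x(d)\ge g(x)/q$. By Lemma 2.1, a $q$-good cancellation leading to $x'$ satisfies

$$g(x')\le\Bigl(1-\frac1q\Bigr)g(x)\qquad\text{and}\qquad\rho_x(d)\ge\frac{\lambda(x)}q.\tag{2}$$

The cancellations of MinRat are $m$-good. No fraction larger than $1/m$ can be guaranteed: when we minimize the sum of the coordinates over the unit cube starting from the all-ones vector, every possible first cancellation closes exactly $1/m$ of the gap.

For the rest of this section fix $q\in\{m+1,\,2m\}$, and put

$$\theta=1-\frac mq,\qquad R=\frac{2m}\theta,\qquad\eta=\frac1{2R},\qquad B=\Bigl\lceil q\ln\frac4\theta\Bigr\rceil.$$

Let $L$ be the least positive integer with $2^L\ge(1+16R^4L)^{2m}$. Since $4\le R\le2m(m+1)$, we have $L=O(m\log m)$. By (2), any $B$ consecutive $q$-good cancellations multiply the gap by at most $\theta/4$.

### 2.1 Direct Steps and Trapped Bounds

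Let $x\in P$ be non-optimal. For $y$ with $My=0$ and $w_x(y)<\infty$, define the *surplus*

$$\sigma_x(y)=-c^Ty-\frac{g(x)}q\,w_x(y).$$

We call such a $y$ *admissible* at $x$ if $\sigma_x(y)\ge\theta g(x)/2$. To *push along* an admissible $y$ is to compute a conformal realization of $y$ and cancel a cycle of largest surplus in it. The step may be longer than that cycle's share of $y$, but the next lemma limits the overshoot.

**Lemma 2.2** *Suppose that pushing along an admissible vector takes $x$ to $x+\alpha d$, where $d$ is the chosen term of the conformal realization. Then the cancellation is $q$-good, and $\alpha\le R$.*

**Proof.** Surplus is additive over a conformal realization, so $\sigma_x(d)\ge\theta g(x)/(2m)=g(x)/R>0$. Hence $d$ is a negative augmenting cycle with $\rho_x(d)>g(x)/q$ and $-c^Td\ge g(x)/R$. The objective value cannot fall by more than $g(x)$, so $\alpha\le R$. ∎

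By (1) we have $\sigma_x(x^*-x)\ge\theta g(x)$, so $x^*-x$ is admissible. We call a push along it a *direct step*. Following [6, 11], we say that a bound $k$ is *trapped* at $x$ if

$$r_x(k)\le R\,r^*(k),$$

and we let $T(x)$ be the set of trapped bounds. A bound with $r_x(k)=0$ is always trapped. If a variable has two finite bounds, then one of them has $r_x(k)\le r^*(k)$. So at most $m$ bounds are untrapped.

**Lemma 2.3** *If a direct step takes $x$ to $x'$, then $T(x)\subseteq T(x')$, and $r_{x'}(k)\le r_x(k)$ for all $k\notin T(x)$.*

**Proof.** Write $x'=x+\alpha d$ as in Lemma 2.2, and note that $(x^*-x)[k]=r_x(k)-r^*(k)$. If $r_x(k)\ge r^*(k)$, then $d[k]\ge0$ and the residual capacity of $k$ does not increase. This case includes all untrapped bounds. If $r_x(k)<r^*(k)$, then $-d[k]\le r^*(k)-r_x(k)$, and so

$$r_{x'}(k)\le r_x(k)+R\,\bigl(r^*(k)-r_x(k)\bigr)\le R\,r^*(k).\qquad∎$$

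A direct step that is blocked by an untrapped bound therefore enlarges the trapped set. The difficulty is that a long run of direct steps may be blocked only by bounds that are already trapped.

### 2.2 Trapping a New Bound

We look for an admissible vector that consumes so little of the trapped bounds that none of them can block. It comes from the following lemma. The determinant argument in its proof is familiar from online learning (see, e.g., [1]); here it runs backward in time.

**Lemma 2.4** *Let $f_1,\dots,f_L\in[-R,R]^p$, where $p\le2m$. Then there are an index $i$ and numbers $\nu_{i+1},\dots,\nu_L\in[-1,1]$ such that every entry of $f_i-\sum_{h>i}\nu_hf_h$ has absolute value at most $\eta/2$. They can be found by solving at most $L$ systems of linear equations.*

**Proof.** We may assume that $p\ge1$. Put $\epsilon=\eta/2=1/(4R)$, and define the positive definite matrices

$$G_i=\epsilon^2I+\sum_{h>i}f_hf_h^T\qquad(i=0,\dots,L).$$

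We have $\det G_{i-1}=(1+f_i^TG_i^{-1}f_i)\det G_i$ and $\det G_L=\epsilon^{2p}$. By Hadamard's inequality, $\det G_0\le(\epsilon^2+LR^2)^p$. Therefore

$$\prod_{i=1}^L\bigl(1+f_i^TG_i^{-1}f_i\bigr)\le(1+16R^4L)^p\le2^L,$$

and some $i$ has $f_i^TG_i^{-1}f_i\le1$. For this $i$ put $\xi=G_i^{-1}f_i$ and $\nu_h=f_h^T\xi$ for $h>i$. Then

$$f_i-\sum_{h>i}\nu_hf_h=\epsilon^2\xi\qquad\text{and}\qquad\epsilon^2\|\xi\|_2^2+\sum_{h>i}\nu_h^2=\xi^TG_i\xi\le1.$$

It follows that $|\nu_h|\le1$ and $\|\epsilon^2\xi\|_2\le\epsilon$. ∎

**Lemma 2.5** *Let $x^0,x^1,\dots,x^L$ be non-optimal feasible solutions, each obtained from the previous one by $B$ direct steps, and suppose that $T(x^L)=T(x^0)$. Then we can find an index $i\in\{1,\dots,L\}$ and a vector $v$ admissible at $x^{i-1}$ such that pushing along $v$ takes $x^{i-1}$ to a solution $x'$ with $T(x')\supsetneq T(x^0)$.*

**Proof.** By Lemma 2.3, the trapped set equals $T=T(x^0)$ throughout the $LB$ steps. Put $\delta_h=x^h-x^{h-1}$, so that $\delta_h[k]=r_{x^{h-1}}(k)-r_{x^h}(k)$. For $k\in T$, both residual capacities lie between $0$ and $Rr^*(k)$. Together with Lemma 2.3 this gives

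$$|\delta_h[k]|\le R\,r^*(k)\quad(k\in T),\qquad\qquad\delta_h[k]\ge0\quad(k\notin T).\tag{3}$$

Let $f_h$ be the vector with entries $\delta_h[k]/r^*(k)$, indexed by those $k\in T$ with $r^*(k)>0$. Take $i$ and the $\nu_h$ from Lemma 2.4, and put

$$x=x^{i-1},\qquad z=\delta_i-\sum_{h>i}\nu_h\delta_h,\qquad v=z+\eta\,(x^*-x).$$

Clearly $Mv=0$. As in [11], the last term of $v$ is there to protect trapped bounds whose residual capacity is small.

We first establish three properties of $z$. On the trapped bounds,

$$|z[k]|\le\frac\eta2\,r^*(k)\qquad(k\in T).\tag{4}$$

This follows from Lemma 2.4 when $r^*(k)>0$. When $r^*(k)=0$, all the $\delta_h[k]$ vanish by (3). On the untrapped bounds, (3) and $|\nu_h|\le1$ give

$$z[k]\le\sum_{h\ge i}\delta_h[k]=r_x(k)-r_{x^L}(k)\le r_x(k)\qquad(k\notin T).\tag{5}$$

Finally, the numbers $-c^T\delta_h$ are positive, and those with $h>i$ sum to at most $g(x^i)$. Since $g(x^i)\le\theta g(x)/4$,

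$$-c^Tz\ge\bigl(g(x)-g(x^i)\bigr)-g(x^i)\ge\Bigl(1-\frac\theta2\Bigr)g(x).\tag{6}$$

Next we show that $v$ is admissible at $x$. We have $v[k]=z[k]+\eta\,(r_x(k)-r^*(k))$, so (4) gives

$$\eta\Bigl(r_x(k)-\frac32r^*(k)\Bigr)\le v[k]\le\eta\,r_x(k)\qquad(k\in T),\tag{7}$$

and (5) gives $v[k]\le(1+\eta)\,r_x(k)$ for $k\notin T$. By (1), $w_x(v)\le(1+\eta)m$. Using (6) and $m/q=1-\theta$, we get

$$\frac{\sigma_x(v)}{g(x)}\ge\Bigl(1-\frac\theta2+\eta\Bigr)-(1+\eta)(1-\theta)=\frac\theta2+\eta\theta,$$

as required.

Let the push along $v$ lead to $x'=x+\alpha d$. By Lemma 2.2, $\alpha\eta\le1/2$. Consider a bound $k\in T$ with $d[k]\ne0$.

If $d[k]>0$, then $d[k]\le v[k]\le\eta\,r_x(k)$ by (7). Hence $r_x(k)>0$ and $\alpha\,d[k]\le r_x(k)/2$. So $k$ stays trapped and does not block.

If $d[k]<0$, then $k$ does not block, and $v[k]\le d[k]<0$. Now (7) gives $r_x(k)<\frac32r^*(k)$ and $-d[k]\le\frac32\eta\,r^*(k)$. Hence $r_{x'}(k)\le(\frac32+\frac34)\,r^*(k)\le R\,r^*(k)$, and again $k$ stays trapped.

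Thus $T\subseteq T(x')$, and the step is blocked by a bound outside $T$. That bound has residual capacity zero at $x'$, so it belongs to $T(x')$. ∎

### 2.3 The Algorithm

The algorithm makes trial steps on a copy of the current solution. Only the steps that it accepts become part of its sequence of cancellations.

**Algorithm GeoWalk**

**Step 0:** The input is a feasible solution $x$ and an optimal solution $x^*$.

**Step 1:** If $g(x)=0$, then stop.

**Step 2:** Starting from $x^0=x$, make trial direct steps until the gap is zero, or the trapped set grows, or $LB$ steps have been made. If either of the first two events occurs, accept all the steps, update $x$, and go to Step 1.

**Step 3:** Otherwise let $x^h$ be the solution after $hB$ trial steps, and find $i$ and $v$ as in Lemma 2.5. Accept the steps leading to $x^{i-1}$ and discard the others. Push along $v$ from $x^{i-1}$, accept this step, let $x$ be the result, and go to Step 1.

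**Theorem 2.6** *Suppose that (LP) has an optimal solution. From any feasible solution, an optimal solution can be reached by*

(i) *$O(m^3\log^2m)$ cancellations, all of them $(m+1)$-good, and also by*

(ii) *$O(m^3\log m)$ cancellations, all of them $2m$-good.*

*Given an optimal solution,* GeoWalk *computes such a sequence in strongly polynomial time.*

**Proof.** Every accepted cancellation is a push along an admissible vector, so it is $q$-good by Lemma 2.2. By Lemmas 2.3 and 2.5, each pass through Steps 2 and 3 either reaches gap zero or strictly enlarges the trapped set. At most $m$ bounds are untrapped at the start, so there are at most $m+1$ passes. Each pass accepts at most $LB$ cancellations. We have $B=O(m\log m)$ for $q=m+1$ and $B=O(m)$ for $q=2m$, which gives (i) and (ii).

A pass computes at most $LB+1$ conformal realizations and solves at most $L$ linear systems, so the number of arithmetic operations is polynomial in $n$ and $m$. It remains to bound the size of the numbers when the input is rational. Scale $M$ to be integral, and let $\Delta\ge1$ bound its subdeterminants in absolute value. Every cycle has an integral multiple $\bar d$ with entries of absolute value at most $\Delta$, which can be computed from its support. A cancellation blocked by $k$ replaces $x$ by $x+r_x(k)\,\bar d/\bar d[k]$. This multiplies a common denominator of the entries of $x$ and the finite bounds by at most $\Delta$, and it multiplies their largest absolute value by at most $2\Delta+1$. Every accepted or trial solution is reached from the initial one by polynomially many cancellations, so it has polynomial encoding length. All other numbers are obtained from these solutions by Gaussian elimination and conformal realization. ∎

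By (2), each cancellation in (i) closes at least a $1/(m+1)$ fraction of the gap, and its rate is at least $\lambda(x)/(m+1)$. Computing $x^*$ before the first cancellation gives the following consequence.

**Corollary 2.7** *Every class of problems (LP) that can be solved in strongly polynomial time has a strongly polynomial cycle canceling algorithm that, from any given feasible solution, closes at least a $1/(m+1)$ fraction of the gap with every cancellation.*

This applies to totally unimodular matrices by Tardos [15], and to generalized minimum cost flow by Dadush, Koh, Natura, Olver and Végh [5]. A recent preprint of Li, Tang and Fang [8], which builds on a 2026 result of OpenAI, presents a strongly polynomial algorithm for all linear programs. With that algorithm the corollary covers every problem (LP). Nothing else in this paper depends on [8].

## 3 An Algorithm for Unimodular Spaces, Flows and Tensions

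The algorithm of Corollary 2.7 knows the answer before it cancels anything. We now give a rule that uses only an oracle for minimum ratio cycles. In this section we also assume, as in [9], that $P$ has an extreme point, and we take $x^*$ to be one.

Put $J_x=\{j\in J\mid l(j)<x(j)<u(j)\}$, and call a cycle *inner* at $x$ if its support lies in $J_x$. Canceling an inner cycle strictly shrinks $J_x$. Such cycles are used for the final rounding in [9, 17], and between minimum ratio steps in [6]. Our rule cancels one whenever it can do so without giving up geometric convergence, and only then.

Let $\lambda^\circ(x)$ be the largest rate of a negative inner cycle, or $0$ if there is none. It is found by one oracle call in which the variables outside $J_x$ are fixed at their current values.

**Algorithm InnerRat**

**Step 0:** The input is a feasible solution $x$.

**Step 1:** Stop if $x$ has no negative augmenting cycle.

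**Step 2:** Estimate the gap: run MinRat on a copy of $x$ for $m$ iterations (or until it stops), and let $\hat g$ be the decrease in objective value.

**Step 3:** If $\lambda^\circ(x)\ge\hat g/(2m)$, cancel an inner cycle of rate $\lambda^\circ(x)$. Otherwise cancel a minimum ratio cycle. Go to Step 1.

Define the *level* of a non-optimal $x\in P$ to be $\lfloor\log_2g(x)\rfloor$. Let $S$ be the number of distinct levels of the non-optimal extreme points of $P$.

**Lemma 3.1** *Every cancellation in Step 3 is $4m$-good, and* InnerRat *reaches an optimal solution after at most $(10S+1)m$ iterations.*

**Proof.** Since $(1-1/m)^m<1/2$, we have $g(x)/2\le\hat g\le g(x)$. So an inner cycle chosen in Step 3 has rate at least $g(x)/(4m)$. A minimum ratio cycle has rate at least $g(x)/m$. This proves the first claim.

Suppose that the test in Step 3 fails at $x$. Let $\bar x$ be an extreme point that minimizes the objective over the smallest face of $P$ containing $x$. Then $\bar x-x$ is supported on $J_x$ and has weight at most $m$. By Lemma 2.1 (ii),

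$$0\le g(x)-g(\bar x)\le m\lambda^\circ(x)<\hat g/2\le g(x)/2.$$

Thus $g(\bar x)\le g(x)<2g(\bar x)$, so the level of $x$ equals the level of $\bar x$ or exceeds it by one. Hence the test can fail at no more than $2S$ levels, which we call *critical*.

The gap decreases, and any $4m$ consecutive iterations more than halve it. So the iterations that begin at a given level are consecutive, and there are at most $4m$ of them. This accounts for at most $8mS$ iterations at critical levels. The remaining iterations form at most $2S+1$ runs of consecutive iterations. Each iteration in such a run shrinks $J_x$, so a run has length at most $m$. ∎

The next lemma applies an argument of Goemans, reported by Radzik [13]. We include it for completeness.

**Lemma 3.2** *If $M$ is totally unimodular, then $S=O(m^2\log m)$.*

**Proof.** At an extreme point $\bar x$, the columns of $M$ indexed by $J_{\bar x}$ are linearly independent, and every other variable is at a bound. By Cramer's rule, each entry of $\bar x$ is a combination of the finite bounds with coefficients in $\{0,\pm1\}$. Let $a\in\mathbf R^p$, with $p\le2m^2$, list the products of an entry of $c$ with a finite bound. Then $g(\bar x)=y^Ta$ for some $y\in\{0,\pm1,\pm2\}^p$.

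We may assume that $S\ge1$. Taking every second one of the $S$ levels, we get such vectors $y_1,\dots,y_N$ with $N\ge S/2$, with $y_i^Ta\ge2y_{i+1}^Ta$ for $i<N$, and with $y_N^Ta>0$. So a multiple of $a$ solves the system

$$(y_i-2y_{i+1})^T\xi\ge0\quad(i<N),\qquad y_N^T\xi\ge1.$$

The coefficients of this system are integers of absolute value at most $6$. Cramer's rule, applied to a minimal face of its solution set, gives a solution $\xi$ whose entries have absolute value at most $p!\,6^p$. Therefore $2^{N-1}\le y_1^T\xi\le2p\cdot p!\,6^p$, and $N=O(p\log p)$. ∎

Each iteration makes $O(m)$ oracle calls, so the two lemmas prove:

**Theorem 3.3** *Suppose that $M$ is totally unimodular and that (LP) has an optimal extreme point. For arbitrary real costs and bounds,* InnerRat *reaches an optimal solution from any feasible solution with $O(m^3\log m)$ cancellations and $O(m^4\log m)$ oracle calls. Every cancellation closes at least a $1/(4m)$ fraction of the gap.*

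Minimum cost flow and minimum cost tension are both of this form. For them a feasible solution can be found in strongly polynomial time, and so can a minimum ratio cycle (Megiddo [10]) or a minimum ratio cut (Radzik [13]); see [9, Sections 3 and 4]. The sizes of the numbers are bounded as in the proof of Theorem 2.6. Hence InnerRat is a strongly polynomial algorithm for both problems, and it decreases the gap geometrically in every iteration.

## 4 Nearly Minimum Ratio Cycles in Generalized Networks

For $\gamma\ge1$, call the cancellation of $d$ at $x$ *$\gamma$-approximate* if $\rho_x(d)\ge\lambda(x)/\gamma$. The cancellations of Theorem 2.6 (i) are $(m+1)$-approximate. We now construct an instance showing that a factor linear in $m$ is needed even for finite termination.

Let $m=2s$ with $s\ge3$, and let $1\le\gamma<m/4$. Choose an integer $Q\ge2$ with $(1-1/Q)^2>4\gamma/m$. The network has nodes $0,1,\dots,s$. For $i=1,\dots,s$ there are two parallel arcs $a_i$ and $b_i$ from $i-1$ to $i$, with gain factors $Q^s$ and $1/Q$ respectively. All lower bounds are $0$ and all upper bounds are $+\infty$. Define the *throughputs*

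$$t_0=x(a_1)+x(b_1),\qquad t_i=Q^sx(a_i)+x(b_i)/Q\quad(i=1,\dots,s).$$

The system $Mx=0$ consists of the conservation equations $t_i=x(a_{i+1})+x(b_{i+1})$ for $i=1,\dots,s-1$, and the objective is $c^Tx=t_0+\dots+t_s$. Every arc has positive cost, so $x^*=0$ is the only optimal solution and $g(x)=c^Tx$.

The map $x\mapsto t$ is a linear bijection from the solutions of $Mx=0$ onto $\mathbf R^{s+1}$. With $H=Q^s-1/Q$, its inverse is

$$x(a_i)=\frac{t_i-t_{i-1}/Q}H,\qquad x(b_i)=\frac{Q^st_{i-1}-t_i}H.\tag{8}$$

In particular a feasible $x$ has $0\le t_{i-1}/Q\le t_i\le Q^st_{i-1}$ for all $i$. So if $x\ne0$, then all of its throughputs are positive.

Suppose that a cancellation takes a feasible $x\ne0$ to the optimal solution. Then $-x$ is a cycle. Since all throughputs are positive, we can select from each parallel pair an arc with positive flow. The $s$ selected arcs carry a nonzero solution of the conservation equations, so by minimality they form the whole support of $x$. Hence $w_x(-x)=s$, and this last cancellation has rate

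$$\rho_x(-x)=g(x)/s.\tag{9}$$

We show that $x$ admits a much larger rate. Each quotient $t_i/t_{i-1}$ equals $Q^s$ or $1/Q$. So for $i<j$ we have $t_j/t_i=Q^{se-f}$, where $e$ and $f$ are nonnegative integers with $1\le e+f\le s$. The exponent is negative if $e=0$ and positive if $e\ge1$. Thus the throughputs are $t_0$ times distinct integer powers of $Q$, and the largest one, say $t_p$, satisfies

$$t_p\ge(1-1/Q)\,g(x).$$

Let $y$ be the solution of $My=0$ with throughput $-t_p$ at node $p$ and throughput $0$ at every other node. Then $-c^Ty=t_p$. By (8), the only negative entries of $y$ are $y(a_p)=-t_p/H$, if $p\ge1$, and $y(b_{p+1})=-Q^st_p/H$, if $p<s$. Since $t_p$ is the largest throughput of $x$, (8) also gives

$$x(a_p)\ge(1-1/Q)\,\frac{t_p}H\qquad\text{and}\qquad x(b_{p+1})\ge(1-1/Q)\,\frac{Q^st_p}H$$

in these respective cases. There are no finite upper bounds, so $w_x(y)\le2/(1-1/Q)$. By Lemma 2.1 (ii), the choice of $Q$, and (9),

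$$\lambda(x)\ge\frac{(1-1/Q)^2}2\,g(x)>\frac{\gamma\,g(x)}s=\gamma\,\rho_x(-x).$$

So no $\gamma$-approximate cancellation ends at the optimal solution. We have proved:

**Theorem 4.1** *For every even $m\ge6$ and every $\gamma$ with $1\le\gamma<m/4$, there is a generalized minimum cost flow problem with $m$ arcs and rational data that has an optimal solution, but in which no finite sequence of $\gamma$-approximate cancellations leads from a non-optimal feasible solution to an optimal one.*

The theorem concerns algorithms all of whose cancellations are $\gamma$-approximate. It does not conflict with the weakly polynomial bounds of [9, 17], where a final rounding cancels cycles without regard to their ratios.

For even $m\ge6$, Theorems 2.6 and 4.1 place the approximation factor needed for general linear programs between $m/4$ and $m+1$. Below this range there may be no finite sequence of cancellations to an optimal solution, and at its upper end there is always one of strongly polynomial length. Our instance depends on its gain factors, and we do not know whether a factor $o(m)$ suffices for ordinary networks.
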